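\documentclass[11pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{The Memory Needed to Compute the Offline\\ Robust Multivariate Regression Estimator Online}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard robust estimator for the multivariate linear model minimizes a sum of $n$ unsquared residual norms. Existing online algorithms reproduce its limit law. We show that, with $q\ge2$ responses, the estimator itself can be computed in one pass to any precision $n^{-\kappa}$, and we determine the memory this takes. For $p$ covariates and every $\kappa>1$, the minimal number of bits has exact order
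\[
\ln n\,\Big(\frac{\ln n}{\ln\ln n}\Big)^{p+2\lfloor q/2\rfloor-1},
\]
whereas a single response requires at least of order $\sqrt n$ bits. Our bounds also cover growing dimensions. If $n=(pq)^\gamma$ with $\gamma$ large, the answer is $(pq)^{\Theta(\sqrt\gamma)}$, although a fixed polynomial in $pq$ and $\ln n$ suffices for precision $1/n$. The algorithm allows any proportion of outliers below one and extends to an estimated Mahalanobis norm. The lower bounds hold for all one-pass algorithms, already on independent Gaussian data.
\end{abstract}

\section{Introduction}

Let $Z_i=(X_i,Y_i)$, $i\le n$, be independent copies of a pair $Z=(X,Y)\in\R^p\times\R^q$ following the linear model
\begin{equation}\label{model}
Y=\beta^*X+\epsilon,\qquad \beta^*\in\mathcal M_{q,p}(\R).
\end{equation}
The observations arrive one at a time, there are too many to store, and the noise may contain outliers.

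\textbf{Least squares.}
For the squared loss, nothing separates online from offline estimation. The matrices $\sum X_iX_i^T$ and $\sum Y_iX_i^T$ can be updated recursively, and they determine the estimator.

\textbf{Robust estimation.}
To limit the effect of outliers, Godichon-Baggioni, Robin and Sansonnet \cite{GRS} study
\begin{equation}\label{offline}
\hat\beta_n=\arg\min_\beta L_n(\beta),\qquad L_n(\beta)=\sum_{i=1}^n\|Y_i-\beta X_i\|,
\end{equation}
together with its Mahalanobis version. Their offline algorithm reads the whole sample at every iteration. Their online algorithm, an averaged stochastic gradient method, has the same limit law as $\hat\beta_n$. It is nevertheless a different estimator, which depends on the step sizes and on the order of the data, and it is less accurate in their simulations. The user thus has to choose between the estimator \eqref{offline} and a single pass.

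\textbf{Objective.}
We ask whether this choice is necessary. How much memory does a one-pass algorithm need in order to return $\hat\beta_n$ itself, to precision $n^{-\kappa}$? The sampling error corresponds to $\kappa=1/2$ and the influence of one observation to $\kappa=1$. For $\kappa>1$, every observation has to be accounted for. Our answer has three parts.
\begin{enumerate}
\item With at least two responses, polylogarithmic memory suffices for every $\kappa$. With one response, polynomial memory is necessary for $\kappa>1$.
\item For $q\ge2$ and $\kappa>1$, our algorithm uses the optimal amount of memory up to a constant factor. The optimum depends on the parity of $q$: three responses cost the same order of memory as two.
\item Precision $1/n$ is a barrier. It is reached with memory polynomial in $pq$ and $\ln n$, and no polynomial suffices for precision $n^{-1-\eta}$, however small $\eta>0$ is.
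\end{enumerate}

\textbf{Some related works.}
Online robust estimators are usually judged by their statistical error \cite{CCZ,PF,GRS}, as are general one-pass competitors of the empirical minimizer \cite{FGKS}. Closer to our question, the renewable estimator of Luo and Song \cite{LS} accumulates quadratic expansions of a smooth log-likelihood and lies within $O_{\Pb}(1/n)$ of the maximum likelihood estimator. Huggins, Adams and Broderick \cite{HAB} use polynomials of higher degree as approximate sufficient statistics for smooth generalized linear models. Coresets handle the non-smooth geometric median on arbitrary data, but their size is polynomial in the inverse precision \cite{AS,CKP}.

The closest precedent is due to Munro and Paterson \cite{MP}. They compute the univariate median of a randomly ordered stream by keeping about $\sqrt n$ observations near the current median. Lower bounds for general algorithms are given in \cite{GM}, and a related preprocessing for least absolute deviations in \cite{PK}. Our algorithm combines their shrinking window with the separation into near and far terms used by the fast multipole method \cite{GR}.

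Memory lower bounds for least-squares regression \cite{SSV,DKS,OAI} concern memory that is quadratic in the dimension, up to the numerical precision, since that much is enough. For the robust loss we obtain bounds that exceed every fixed power of the dimension. A similar contrast between polynomial and non-polynomial losses is known for worst-case subspace sketches \cite{LWW}. Our proof starts from the usual device of cutting the stream in two. We cut very early, when $\beta^*$ is still poorly known, and we use the homogeneity of the loss to turn the first observations into a linear error-correcting code.

\textbf{Outline.}
Section~\ref{sec:frame} gives the assumptions and the computational model. The algorithm is in Section~\ref{sec:upper} and the lower bounds are in Section~\ref{sec:lower}. Section~\ref{sec:comp} combines them. Section~\ref{sec:sigma} treats an unknown covariance matrix, and Section~\ref{sec:proofs} contains all proofs.

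\section{Framework}\label{sec:frame}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\B(\beta,r)$ for a closed ball of matrices. Unless stated otherwise, $q\ge2$, $n\ge3$, and $C,c>0$ denote absolute constants that may change from line to line. For $z=(x,y)$, put
\[
f_z(\beta)=\|y-\beta x\|,\qquad d(z,\beta)=\frac{\|y-\beta x\|}{\|x\|},
\]
with $d=+\infty$ if $x=0$. Thus $d(z,\beta)$ is the distance from $\beta$ to the affine subspace on which $f_z$ is not differentiable, and it is $1$-Lipschitz in $\beta$. We set $\nabla f_z=0$ on that subspace. The Mahalanobis criterion with a known $\Sigma$ reduces to \eqref{offline} on replacing $Y$ by $\Sigma^{-1/2}Y$.

\textbf{Assumptions.}
For some $K\ge\max(10,pq)$:
\begin{itemize}
\item[(A1)] $\|\beta^*\|\le K$, \ $\E\|X\|^2\le K$ \ and \ $\E\nabla f_Z(\beta^*)=0$;
\item[(A2)] $\E\big[(1+\|X\|)\one\{d(Z,\beta^*)\le r\}\big]\le Kr^2$ for all $r>0$;
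\item[(A3)] $\E\big[\nabla^2f_Z(\beta^*)\one\{\|X\|\le K,\ \|Y-\beta^*X\|\ge1/K\}\big]\succeq K^{-1}I_{pq}$.
\end{itemize}
No moment of the noise is required. For example, let $X$ be centered, with a third moment and a positive definite covariance. Let $\epsilon\sim(1-f)\mathcal N(0,\Sigma)+fQ$ be independent of $X$, with $\Sigma\succ0$ and any $f<1$. The assumptions then hold for some $K$ as soon as $Q(\|\epsilon\|\le t)=O(t^2)$. This covers the Student and Dirac outliers of \cite{GRS}.

We call \emph{Gaussian model} the case $X\sim\mathcal N(0,I_p)$, $\epsilon\sim\mathcal N(0,I_q)$ independent, and $\|\beta^*\|\le1$. There $\Pb(\|\epsilon-v\|\le t)\le t^2/2$ for every $v$, and the matrix in (A3) is at least $cq^{-1/2}I_{pq}$. One can therefore take $K=(pq)^C$.

\textbf{One-pass algorithms.}
An algorithm with $s$ bits has states $M_i=F_i(M_{i-1},Z_i,\omega)\in\{0,1\}^s$ and output $\tilde\beta=F(M_n,\omega)$. Here $M_0$ is fixed and $\omega$ is an independent random seed. The maps are arbitrary measurable functions and may depend on $n$. We denote by $s^*(n,\kappa)$ the least $s$ for which some algorithm satisfies
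\[
\Pb\big(\|\tilde\beta-\hat\beta_n\|\le n^{-\kappa}\big)\ge2/3\quad\text{for every }\beta^*\text{ in the Gaussian model.}
\]

\textbf{A space of polynomials.}
Let $\mathcal P_j$ be the space of homogeneous polynomials of degree $j$ on $\R^q$ if $q$ is even. If $q$ is odd, keep only those annihilated by $\Delta^{(q+1)/2}$, where $\Delta$ is the Laplacian. Let $\mathcal V_k$ be the span of the functions $\beta\mapsto\pi(\beta x)$, with $x\in\R^p$ and $\pi\in\mathcal P_0\oplus\dots\oplus\mathcal P_k$. Define
\[
N_k=\sum_{j=1}^k\binom{p+j-1}{j}\dim\mathcal P_j,\qquad D=p+2\lfloor q/2\rfloor-1 .
\]
By Lemma~\ref{lem:dim}, $\mathcal V_k$ has dimension at most $N_k$ modulo constants, and it contains the Taylor polynomial $T_b^kf_z$ of degree $k$ at every point $b$ with $d(z,b)>0$. The same lemma gives $N_k\asymp k^D$ for fixed $p,q$, and $N_k\asymp(pq)^k$ for fixed $k$.

\section{Online computation of $\hat\beta_n$}\label{sec:upper}

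After $m$ observations, all later estimates lie in a ball of radius about $m^{-1/2}$. Each $f_{Z_i}$ is singular on a subspace of codimension $q$, so about $m^{1-q/2}$ of the first $m$ terms are singular in this ball. For $q\ge2$ these few observations can be stored. The other terms are analytic on the ball and can be replaced by polynomials.

Fix a degree $k$ and a ratio $\Lambda\ge2$. Let $\rho_j=K^6(2^{-j}\ln n)^{1/2}$, and let $m_0=2^{j_0}$ be the least power of two with $m_0\ge K^{32}\ln n$. The algorithm keeps a center $b_j$, a buffer $\mathcal S$ of observations, and one polynomial $\Pi\in\mathcal V_k$, modulo constants. It starts with
\[
\mathcal S=\{Z_1,\dots,Z_{m_0}\},\qquad \Pi=0,\qquad b_{j_0}=\hat\beta_{m_0}.
\]
At each time $m$ with $2^j<m\le2^{j+1}$, $j\ge j_0$, it proceeds as follows.
\begin{enumerate}
\item Add $Z_m$ to $\mathcal S$.
\item For every $z\in\mathcal S$ with $d(z,b_j)\ge2\Lambda\rho_j$, add $T_{b_j}^kf_z$ to $\Pi$ and delete $z$.
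\item Let $\tilde\beta_m$ minimize $\Pi+\sum_{z\in\mathcal S}f_z$ over $\B_j=\B(b_j,\rho_j)$. If $m=2^{j+1}$, set $b_{j+1}=\tilde\beta_m$.
\end{enumerate}
Step 3 is needed only at powers of two and when an estimate is requested.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Assume (A1)--(A3), and let $\ell\ge0$, $k\ge4$ and $\Lambda\ge2$ satisfy
\[
\Lambda^{k-3}\ge K^Ce^{\ell}\ln^2n .
\]
Then, with probability at least $1-1/K$,
\[
\|\tilde\beta_m-\hat\beta_m\|\le\frac{e^{-\ell}}{m}\qquad\text{for all }m_0<m\le n,
\]
and the algorithm never stores more than $N_k+K^C\Lambda^2\ln n$ numbers. A rounded version has the same guarantee with $C(\ell+\ln(Kn))$ bits per number.
\end{theorem}

\begin{remark}
Suppose that the law of $Z$ is fixed and satisfies the assumptions for some unknown constant. Take $K=\ln\ln n$, and choose $k$ and $\Lambda$ as in Section~\ref{sec:proofcor}. This gives precision $n^{-\kappa}$ with probability tending to one, using $O\big(\ln n\,(\ln n/\ln\ln n)^D\big)$ bits. We have not optimized the powers of $K$, and we count memory only, not running time.
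\end{remark}

\section{Lower bounds on the memory}\label{sec:lower}

\subsection{Several responses}

The next theorem shows that no summary of the data can be much shorter than the polynomial $\Pi$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $k\ge1$ and $\ell\le\ln n$ satisfy $k\ln N_k\le c\ell$. Suppose that a one-pass algorithm with $s$ bits satisfies $\Pb(\|\tilde\beta-\hat\beta_n\|\le e^{-\ell}/n)\ge2/3$ for every $\beta^*$ in the Gaussian model. Then
\[
s\ge N_k\,\ell/4 .
\]
\end{theorem}

\begin{remark}
The proof shows that this memory is already needed at time $N_k$. The first observations are the expensive ones, because they must be summarized before one knows where their gradient will be evaluated.
\end{remark}

\subsection{A single response}

For $q=1$, condition (A2) fails and the obstruction known for the median \cite{MP,GM} reappears.

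\begin{theorem}\label{thm:one}
Let $q=1$, and fix $p\ge1$ and $\kappa>1$. There is $c_{p,\kappa}>0$ such that $s^*(n,\kappa)\ge c_{p,\kappa}\sqrt n$ for all large $n$.
\end{theorem}

\section{Complexity and comparison with existing methods}\label{sec:comp}

\subsection{Complexity}

Both bounds for $q\ge2$ are expressed by the function
\[
\mathsf N(t)=\max\{N_k:\ k\ge1,\ k\ln N_k\le t\}.
\]

\begin{corollary}\label{cor}
Let $\kappa>1$. There are $c_\kappa,C_\kappa>0$, depending only on $\kappa$, such that for all $p\ge1$, $q\ge2$ and $n\ge(pq)^{C_\kappa}$,
\[
c_\kappa\,\mathsf N(c_\kappa\ln n)\,\ln n\ \le\ s^*(n,\kappa)\ \le\ C_\kappa\,\mathsf N(C_\kappa\ln n)\,\ln n .
\]
In particular:
\begin{enumerate}
\item[(i)] For fixed $p$ and $q$, \ $s^*(n,\kappa)\asymp\ln n\,(\ln n/\ln\ln n)^{D}$ as $n\to\infty$.
\item[(ii)] If $n=\lceil(pq)^\gamma\rceil$ with $\gamma\ge C_\kappa$ fixed, then $(pq)^{c_\kappa\sqrt\gamma}\le s^*(n,\kappa)\le(pq)^{C_\kappa\sqrt\gamma}$ for large $pq$.
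\end{enumerate}
In contrast, $s^*(n,1)\le(pq)^C\ln^6n$ for all $n\ge(pq)^C$.
\end{corollary}

\subsection{Comparison with existing methods}

Table~\ref{tab} summarizes the fixed-dimensional picture. Gradient and Newton-type recursions, including renewable estimators, store a bounded number of reals. With $O(\ln n)$ bits per real, Corollary~\ref{cor}(i) shows that no such method reaches precision $n^{-1-\eta}$ for the robust criterion, whatever the order of the derivatives it keeps.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Agreement with $\hat\beta_n$ & Memory\\
\midrule
Fixed point, offline \cite{GRS} & targets $\hat\beta_n$ & the whole sample\\
Averaged stochastic gradient \cite{GRS} & same limit law & $O(pq)$ numbers\\
Theorem~\ref{thm:upper}, $k=4$ & $1/n$ & $O(\ln^6n)$ bits\\
Best one-pass algorithm, $q\ge2$ & $n^{-\kappa}$, $\kappa>1$ & $\Theta\big(\ln^{D+1}n/(\ln\ln n)^D\big)$ bits\\
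Any one-pass algorithm, $q=1$ & $n^{-\kappa}$, $\kappa>1$ & $\Omega(\sqrt n)$ bits\\
\bottomrule
\end{tabular}
\caption{Memory and precision for fixed $p$ and $q$.}\label{tab}
\end{table}

\section{Computation when $\Sigma$ is unknown}\label{sec:sigma}

The plug-in procedure of \cite{GRS} estimates $\Sigma$ from the whole sample and then returns to the data to minimize the Mahalanobis criterion. This return can be avoided by treating the metric as an extra variable of $\Pi$. Let $W_m$ be any sequence of estimates of $\Sigma^{-1/2}$ that is updated online.

\begin{theorem}\label{thm:sigma}
Fix $p$, $q\ge2$, $\kappa>0$ and the law of $Z$. Suppose that $\|W_m-W\|=O(m^{-1/2}\ln^am)$ almost surely, for some $a\ge0$ and some invertible $W$ such that $(X,WY)$ satisfies (A1)--(A3). Then there is a one-pass algorithm whose output is, with probability tending to one, within $n^{-\kappa}$ of
\[
\arg\min_\beta\sum_{i=1}^n\|W_n(Y_i-\beta X_i)\|.
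\]
Apart from what is needed to update $W_m$, it stores $(\ln n)^{O(1)}$ numbers.
\end{theorem}

\section{Proofs}\label{sec:proofs}

Throughout, $d_i=d(Z_i,\beta^*)$. Lemmas~\ref{lem:taylor}--\ref{lem:poly} are stated and proved in Section~\ref{sec:lemmas}.

\subsection{Proof of Theorem \ref{thm:upper}}

\textbf{Locating the offline estimates.}
We work on the event of Lemma~\ref{lem:convex}(i). By (A1), $\nabla L_m(\beta^*)$ is a martingale with second moment at most $Km$. Apply Doob's inequality on each of the at most $3\ln n$ dyadic blocks. With probability at least $1-6K^{-3}$, we get $\|\nabla L_m(\beta^*)\|\le K^2\sqrt{m\ln n}$ for all $m\le n$. Since $\rho_{j_0}\le K^{-10}$, Lemma~\ref{lem:convex}(i) gives
\begin{equation}\label{locate}
\|\hat\beta_m-\beta^*\|\le\rho_j/100\qquad(j\ge j_0,\ 2^j\le m\le n).
\end{equation}

\textbf{Counting nearly singular observations.}
Below, $j$ ranges over the integers $j\ge j_0$ with $2^j<n$, and $i\le n$. By (A2),
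\[
U_j=\#\{i\le2^{j+1}:d_i\le3\Lambda\rho_j\}
\]
is binomial with mean at most $18K^{13}\Lambda^2\ln n$. By Chernoff's bound, all the $U_j$ are at most twice this value with probability at least $1-K^{-3}$. Next, for $t>0$,
\[
\E\big[\|X_1\|\min(1,t/d_1)^3\big]=\int_0^1\E\big[\|X_1\|\one\{d_1<tu^{-1/3}\}\big]\,du\le3Kt^2 .
\]
Markov's inequality then shows that, with probability at least $1-K^{-3}$,
\begin{equation}\label{doublesum}
\sum_j\sum_{i\le2^{j+1}}\|X_i\|\min(1,4\rho_j/d_i)^3\le K^C\ln^2n .
\end{equation}
We assume from now on that all these events hold.

\textbf{Induction.}
We show that $\|b_j-\beta^*\|\le\rho_j/10$ for all $j$. This holds for $j_0$ by \eqref{locate}. Suppose it holds up to $j$. Since $1.1/\sqrt2<0.9$, the balls $\B_{j_0}\supset\dots\supset\B_j$ are nested. They lie in $\B(\beta^*,K^{-9})$, and $\B_j$ contains $\hat\beta_m$ for $m\ge2^j$.

If $Z_i$ was deleted during a block $j'\le j$, then $d(Z_i,b_{j'})\ge\max(2\Lambda\rho_{j'},d_i/2)$. By Lemma~\ref{lem:taylor}(i), replacing $f_{Z_i}$ by its Taylor polynomial changes the gradient on $\B_{j'}$ by at most
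\[
6\|X_i\|\Big(\frac{2\rho_{j'}}{d(Z_i,b_{j'})}\Big)^k\le6\Lambda^{3-k}\|X_i\|\min(1,4\rho_{j'}/d_i)^3 .
\]
Let $2^j<m\le2^{j+1}$. By \eqref{doublesum}, the function minimized in Step 3 differs from $L_m$ on $\B_j$ by a function with Lipschitz constant at most $\eta_1=K^C\Lambda^{3-k}\ln^2n$. If the constant in the theorem is large enough, Lemma~\ref{lem:convex}(ii) yields
\[
\|\tilde\beta_m-\hat\beta_m\|\le4K\eta_1/m\le e^{-\ell}/(2m).
\]
In particular $\|b_{j+1}-\beta^*\|\le\rho_{j+1}/100+2^{-j-1}\le\rho_{j+1}/20$, which completes the induction.

After Step 2, every buffered observation satisfies $d_i\le3\Lambda\rho_j$. The buffer therefore never holds more than $1+\max(m_0,\max_jU_j)$ observations. This proves the bound on the number of stored reals.

\textbf{Rounding.}
Let $\tau=(Kne^\ell)^{-10}$. With probability at least $1-K^{-3}$, all $\|X_i\|$ are at most $K^2\sqrt n$. When $(x,y)$ arrives, discard it if $\|x\|\le\tau$. Otherwise shorten $y$ to length $\tau^{-2}$ if it is longer, and round both vectors to within $\tau^3$.

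On $\B(0,2K)$, this changes $f_z$ by a constant plus a term bounded by $\sqrt\tau$. The modified distance to $\beta^*$ is at least $\min(d_i/2-\tau,1/\tau)$. Hence the modified observations satisfy (A2) for $r\ge\tau$, with $CK$ in place of $K$. Only such values of $r$ were used above.

Round the centers to within $\tau$, and compute the first one by minimizing over $\B(0,2K)$. Give $\mathcal V_k$, modulo constants, the norm $\sup_{\B_j}\|\nabla\Pi\|$. The stored polynomial has norm at most $1/\tau$, and the ball of that radius has a $\tau$-net with at most $(3/\tau^2)^{N_k}$ points. After each update, replace $\Pi$ by the nearest point of this net. As the balls $\B_j$ are nested, this adds at most $2n\tau$ to $\eta_1$.

The induction goes through with $\eta_2=n\sqrt\tau$ in Lemma~\ref{lem:convex}(ii), and the additional error is less than $e^{-\ell}/(2n)$. Each number costs $C\ln(1/\tau)$ bits, and the algorithm halts if it would exceed its budget. The failure probabilities sum to less than $1/K$. \qed

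\subsection{Proof of Theorem \ref{thm:lower}}

Write $N=N_k$. Since $N\ge\max(2,k,pq)$, any quantity $(Ckpq)^{Ck}$ is at most $N^{C'k}$ for an absolute $C'$. Since $n\ge e^\ell\ge N^{1/c}$, a small $c$ makes $n$ larger than any prescribed power of $N$.

The main step is the following lemma. It says that distinct weightings of $N$ random observations have distinct gradients at most points of a very small ball.

\begin{lemma}\label{lem:sep}
There are $\sigma\le1/(100N)$ and $\zeta\ge N^{-Ck}$ with the following property. Let $\bar Z_1,\dots,\bar Z_N$ be independent and uniform on the unit sphere of $\R^{p+q}$. With probability at least $0.95$, for all nonzero $a\in\R^N$,
\[
\Pb_\Gamma\Big(\Big\|\sum_{i=1}^Na_i\nabla f_{\bar Z_i}(\sigma\Gamma)\Big\|\le\zeta\|a\|_\infty\Big)\le0.01,
\]
where $\Gamma$ is a standard Gaussian $q\times p$ matrix.
\end{lemma}

\begin{proof}
Let $\mathcal H_l$ be the space of harmonic homogeneous polynomials of degree $l$ on $\R^q$. Fix a basis of it that is orthonormal for the uniform probability on the sphere. Consider the pairs $\nu=(\alpha,h)$, where $\alpha\in\mathbb N^p$ has degree $j\in\{1,\dots,k\}$ and $h$ is a basis element of $\mathcal H_l$ with $l=j-2r$. Here $0\le2r\le j$, and also $2r\le q-1$ if $q$ is odd. By \eqref{fischer} there are exactly $N$ such pairs. Put
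\[
\phi_\nu(z)=\Big(\frac{x}{\|y\|}\Big)^{\alpha}h\Big(\frac{y}{\|y\|}\Big),\qquad\phi=(\phi_\nu)_\nu\in\R^N .
\]

\emph{Step 1: each $\phi_\nu$ comes from a derivative of the loss.}
For $y\ne0$ and $e\in\R$,
\begin{equation}\label{hobson}
\Delta\|y\|^e=e(e+q-2)\|y\|^{e-2},\qquad h(\partial)\|y\|^e=\prod_{i=0}^{l-1}(e-2i)\;h(y)\|y\|^{e-2l}.
\end{equation}
The second identity is Hobson's formula. It is immediate for $h(y)=(v\cdot y)^l$ with $v\in\mathbb C^q$ and $v\cdot v=0$, and these polynomials span $\mathcal H_l$ over $\mathbb C$. It follows that $h(\partial)\Delta^r\|y\|$ is an integer multiple of $h(y)\|y\|^{1-2r-2l}$. The integer is a product of odd numbers and of the numbers $q-1-2i$, $i<r$. Our restriction on $r$ makes it nonzero.

The polynomial $x^\alpha h(v)\|v\|^{2r}$ has degree $j$ in $x$ and degree $j$ in $v$. Each of its monomials is thus a monomial in the entries of $vx^T$. We can therefore write it as $\mathcal D_\nu(vx^T)$, with $\mathcal D_\nu$ homogeneous of degree $j$. The Gaussian $L^2$ norm of $h(v)\|v\|^{2r}$ is at most $(q+2k)^{k/2}$. By Lemma~\ref{lem:poly}, the absolute values of the coefficients of $\mathcal D_\nu$ then sum to at most $N^{Ck}$. The chain rule gives
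\begin{equation}\label{feature}
\mathcal D_\nu(\partial_\beta)f_z(0)=c_\nu\|y\|\,\phi_\nu(z),\qquad|c_\nu|\ge1 .
\end{equation}

\emph{Step 2: the vectors $\phi(\bar Z_i)$ are quantitatively independent.}
For a unit vector $\lambda\in\R^N$,
\[
\|y\|^{2k}\langle\lambda,\phi(z)\rangle=\sum_\alpha x^\alpha H_\alpha(y),\qquad H_\alpha(y)=\sum_h\lambda_{\alpha,h}\,h(y)\|y\|^{2k-j-l}.
\]
This is a polynomial of degree $2k$, since $2k-j-l$ is even and nonnegative. By orthonormality, some $H_\alpha$ has $L^2$ norm at least $N^{-1/2}$ on the sphere. It then has a coefficient of absolute value at least $N^{-1/2}q^{-2k}$.

The map $\phi$ is scale invariant, so we may evaluate it at a standard Gaussian $z$. Lemma~\ref{lem:poly} and Markov's inequality for $\|y\|$ give
\[
\Pb\big(|\langle\lambda,\phi(\bar Z_i)\rangle|\le N^{-Ck}\big)\le1/(100N).
\]
We apply this, conditionally, with $\lambda$ orthogonal to the $N-1$ other vectors, as in the standard argument for least singular values \cite{RV}. With probability at least $0.99$, each $\phi(\bar Z_i)$ is at distance at least $N^{-Ck}$ from the span of the others. In that case
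\begin{equation}\label{indep}
\Big\|\sum_iu_i\phi(\bar Z_i)\Big\|\ge N^{-Ck}\|u\|_\infty\qquad\text{for all }u\in\R^N.
\end{equation}
With probability at least $0.99$, we also have $d(\bar Z_i,0)\ge\|\bar Y_i\|\ge N^{-C}$ for all $i$. Assume that both events hold.

\emph{Step 3: from derivatives to values.}
Let $\|a\|_\infty=1$ and $F=\sum_ia_if_{\bar Z_i}$. By \eqref{feature} and \eqref{indep}, some partial derivative of $F$ at $0$, of order between $1$ and $k$, has absolute value at least $N^{-Ck}$. So for $\sigma\le1$, some entry of the polynomial map $\Gamma\mapsto\nabla T_0^{2k}F(\sigma\Gamma)$ has a coefficient of absolute value at least $\sigma^kN^{-Ck}$. By Lemma~\ref{lem:poly}, with probability at least $0.995$,
\[
\|\nabla T_0^{2k}F(\sigma\Gamma)\|\ge\sigma^kN^{-C_1k}.
\]
With probability at least $0.995$ we also have $\|\Gamma\|\le N^C$. If $\sigma\le N^{-C_1}$, Lemma~\ref{lem:taylor}(i) then gives
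\[
\|\nabla F(\sigma\Gamma)-\nabla T_0^{2k}F(\sigma\Gamma)\|\le\sigma^{2k}N^{C_1k}.
\]
Here $C_1\ge4$ is an absolute constant that does not depend on $\sigma$. Take $\sigma=N^{-2C_1-1}$. The second bound is then at most half the first, and $\zeta=\sigma^kN^{-C_1k}/3$ has the required property.
\end{proof}

\textbf{The output reveals the gradient of the first $N$ terms.}
Fix $\beta^*$ with $\|\beta^*\|\le1$, and take $K=(pq)^C$ large. Note that $\E[\|X_i\|/d_i]=p\,\E\|\epsilon\|^{-1}\le2p$. By Lemma~\ref{lem:convex}(i), (A2) and Markov's inequality, the following hold with probability at least $0.995$. The function $L_n$ is $n/(2K)$-strongly convex on $\B(\beta^*,K^{-9})$, we have $\|\hat\beta_n-\beta^*\|\le t:=K^Cn^{-1/2}$, and
\begin{equation}\label{sums}
\sum_{i\le N}\frac{\|X_i\|}{d_i}\le K^CN,\qquad\sum_{i\le n}\frac{\|X_i\|}{d_i}\le K^Cn,\qquad\sum_{i\le n}\|X_i\|\one\{d_i\le2t\}\le K^C .
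\end{equation}
Let $\hat\beta^{(i)}$ be a minimizer of $L_n-f_{Z_i}$, chosen independently of $Z_i$. Then
\[
\Pb\big(d(Z_i,\hat\beta^{(i)})\le2n^{-2/3}\big)\le2pn^{-4/3}.
\]
If $\max_i\|X_i\|\le n^{1/4}$, Lemma~\ref{lem:convex}(ii) gives $\|\hat\beta^{(i)}-\hat\beta_n\|\le4K\|X_i\|/n\le n^{-2/3}$. Outside a further event of probability $0.005$, we therefore have $d(Z_i,\hat\beta_n)\ge n^{-2/3}$ for every $i$.

In particular $L_n$ is differentiable at $\hat\beta_n$, and $\nabla L_n(\hat\beta_n)=0$. Separating the indices with $d_i\le2t$ from the others, we deduce from \eqref{sums} that
\[
\sum_{i\le n}\frac{\|X_i\|}{d(Z_i,\hat\beta_n)}\le K^Cn .
\]
Now define $g=-\sum_{i>N}\nabla f_{Z_i}(\tilde\beta)$. This is a function of $(M_N,Z_{N+1},\dots,Z_n,\omega)$, and
\[
g-\nabla L_N(\beta^*)=\sum_{i>N}\big(\nabla f_{Z_i}(\hat\beta_n)-\nabla f_{Z_i}(\tilde\beta)\big)+\sum_{i\le N}\big(\nabla f_{Z_i}(\hat\beta_n)-\nabla f_{Z_i}(\beta^*)\big).
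\]
By Lemma~\ref{lem:taylor}(ii) and $\ell\le\ln n$, with probability at least $2/3-0.01$,
\begin{equation}\label{reveal}
\|g-\nabla L_N(\beta^*)\|\le K^C\big(e^{-\ell}+Nn^{-1/2}\big)\le\eta:=N^Ce^{-\ell/2}.
\end{equation}

\textbf{Hiding $\beta^*$ from the first observations.}
Draw $\beta^*=\sigma\Gamma$, with $\sigma$ from Lemma~\ref{lem:sep}. Then $\Pb(\|\beta^*\|>1)\le0.01$. Replace $Z_1,\dots,Z_N$ by standard Gaussian vectors of $\R^{p+q}$ that are independent of everything else. Given $\beta^*$, the Kullback--Leibler divergence between the two laws is $N\|\beta^*\|^2/2$. By Pinsker's inequality, the joint law moves by at most $N\sigma\le0.01$ in total variation. Under the new law, \eqref{reveal} still has probability at least $0.6$.

Write $Z_i=w_i\bar Z_i$ with $w_i=\|Z_i\|$, for $i\le N$. The radii are independent of each other and of the directions, and their densities are bounded by $1$. Since the loss is homogeneous in $z$,
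\[
L_N=\sum_{i\le N}w_if_{\bar Z_i}.
\]
Fix a seed, and directions with the property of Lemma~\ref{lem:sep}, for which \eqref{reveal} has conditional probability at least $1/2$. The state $M_N$ is now a function of $w\in\R^N$.

\textbf{Counting states.}
For a state $\mu$, let $g_\mu$ be the value of $g$ when the algorithm is restarted from $\mu$ at time $N$. Consider the event
\[
E_{\mu,w}=\Big\{\Big\|g_\mu-\sum_iw_i\nabla f_{\bar Z_i}(\beta^*)\Big\|\le\eta\Big\},
\]
which concerns only $(\beta^*,Z_{N+1},\dots,Z_n)$. Let $A_\mu=\{w:\Pb(E_{\mu,w})\ge1/4\}$. The random vector $w$ belongs to $\bigcup_\mu A_\mu$ with probability at least $1/4$.

If $\|w-w'\|_\infty\ge2\eta/\zeta$, Lemma~\ref{lem:sep} gives $\Pb(E_{\mu,w}\cap E_{\mu,w'})\le0.01$. We argue as in the Johnson bound of coding theory. If $A_\mu$ contained five points at such mutual distances, the union of their events would have probability at least $5/4-10\times0.01>1$. So $A_\mu$ is covered by four cubes of side $4\eta/\zeta$, and
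\[
\tfrac14\le2^s\cdot4\,(4\eta/\zeta)^N .
\]
Hence $s\ge N(\ell/2-Ck\ln N)-4$. This is at least $N\ell/4$ when $c$ is small enough. \qed

\subsection{Proof of Theorem \ref{thm:one}}

Here constants may depend on $p$ and $\kappa$. Take $\beta^*=0$ and $m=\lceil0.9n\rceil$, and let $H_i=\{\beta:\beta X_i=Y_i\}$. Almost surely, no point lies on more than $p$ of these hyperplanes, and $\hat\beta_n$ is unique and lies on $p$ of them. Moreover $\hat\beta_n=O_\Pb(n^{-1/2})$ \cite{Pol}. By exchangeability, $\hat\beta_n\in H_i$ for some $i\le m$ with probability at least $0.9$. Let $I$ be the least such index.

Put $J=\{i>m:|Y_i|>1\}$. Let $E$ be the event that $I$ exists and
\[
\|\tilde\beta-\hat\beta_n\|\le n^{-\kappa},\qquad|J|\ge n/50,\qquad\max_i\|X_i\|\le\ln n,\qquad\|\hat\beta_n\|<1/\ln n .
\]
For large $n$, $\Pb(E)\ge1/2$. Let $\mathcal F=\sigma(Z_1,\dots,Z_m,\omega)$.

\textbf{No index is likely.}
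Let $L'=\sum_{i\notin J}f_{Z_i}$ and $V=\sum_{i\in J}\operatorname{sign}(Y_i)X_i$. Given $J$ and the observations outside $J$, the vector $V$ has law $\mathcal N(0,|J|I_p)$. On $E$, the terms indexed by $J$ are affine near $\hat\beta_n$. Hence on $E\cap\{I=i\}$,
\[
V\in S_i:=\bigcup_{\beta\in H_i}\partial L'(\beta).
\]
Suppose that $v\in\partial L'(\beta)$ and $v'\in\partial L'(\beta')$, with $\beta,\beta'\in H_i$ and $v'-v$ parallel to $X_i$. On $H_i$, the functions $L'-\langle v,\cdot\rangle$ and $L'-\langle v',\cdot\rangle$ differ by a constant. So $\beta$ also minimizes the second function, that is, $v'\in\partial L'(\beta)$. This subdifferential has diameter at most $2p\ln n$. Thus $S_i$ meets every line parallel to $X_i$ in a set of length at most $2p\ln n$, and Fubini's theorem gives
\[
\Pb(E,\ I=i\mid\mathcal F)\le C\ln n/\sqrt n .
\]

\textbf{Counting states.}
With probability at least $1/3$, we have $\Pb(E\mid\mathcal F)\ge1/4$. Run the algorithm from $M_m$ on $T=\lfloor c\sqrt n/\ln n\rfloor$ independent continuations of the stream. If $c$ is small, each run then produces $E$ with a new value of $I$ with conditional probability at least $1/8$. Consequently, with probability at least $1/4$, there are $\lceil T/10\rceil$ runs whose outputs lie within $n^{-\kappa}$ of distinct hyperplanes $H_i$, $i\le m$.

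If instead the runs start from a fixed state, their outputs are independent of $Z_1,\dots,Z_m$. Each $H_i$ passes within $n^{-\kappa}$ of a given point with probability at most $Cn^{-\kappa}$. A union bound over states, runs and indices yields
\[
\tfrac14\le2^s\,2^T\,(Cn^{1-\kappa})^{T/10}.
\]
Hence $s\ge cT\ln n\ge c'\sqrt n$. \qed

\subsection{Proof of Corollary \ref{cor}}\label{sec:proofcor}

The lower bound is Theorem~\ref{thm:lower} with $\ell=\min(1,\kappa-1)\ln n$.

For the upper bound, take $K=(pq)^C$, $\ell=(\kappa-1)\ln n$, and a large $B=B(\kappa)$. Let $k$ be maximal with $k\ln N_k\le B\ln n$, and put $N=N_k$ and $\Lambda=N^{1/10}$. By Lemma~\ref{lem:dim}, $k$ and $N$ exceed any prescribed constant when $B$ is large. Maximality and $N_{k+1}\le N^3$ give $k\ln N\ge(B/6)\ln n$. Hence $\Lambda^{k-3}\ge n^{B/240}$, and Theorem~\ref{thm:upper} applies.

Moreover $\ln n\le k\ln N\le\sqrt{2N}\ln N\le N^{0.7}$. The number of stored reals is therefore at most
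\[
N+K^CN^{0.9}\le2N+K^{10C}.
\]
The last term is $O(N)$, because $N\ge N_{k_0}\asymp(pq)^{k_0}$ for a suitable absolute $k_0$. This proves the main inequality.

For fixed $p,q$, we have $N_k\asymp k^D$ and so $\mathsf N(t)\asymp(t/\ln t)^D$, which gives (i). For fixed $k$, we have $k\ln N_k=k^2\ln(pq)+O(1)$, which gives (ii). The last claim is Theorem~\ref{thm:upper} with $\ell=0$, $k=4$ and $\Lambda=K^C\ln^2n$. \qed

\subsection{Proof of Theorem \ref{thm:sigma}}

Replacing $Y$ by $WY$ and $W_m$ by $W_mW^{-1}$, we may assume $W=I_q$. Put $L_m(\beta,V)=\sum_{i\le m}\|V(Y_i-\beta X_i)\|$. Take $K=\ln\ln n$ and $\rho_j=2^{-j/2}\ln^{a+1}n$, and let $j_0$ be the first index with $\rho_{j_0}\le1/\ln n$.

For $V$ near $I_q$, the $\beta$-gradient of the $i$th term moves by at most $C\|X_i\|\|V-I_q\|$. The Hessians used in the proof of Lemma~\ref{lem:convex}(i) move by at most $K^C\|V-I_q\|$. The argument for \eqref{locate} therefore gives the following, with probability tending to one and uniformly in $j\ge j_0$ and $2^j\le m\le n$:
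\begin{itemize}
\item $\|W_m-I_q\|=o(\rho_j)$;
\item $L_m(\cdot,W_m)$ is $m/(4K)$-strongly convex on $\B(\beta^*,K^{-9})$;
\item its minimizer is within $o(\rho_j)$ of $\beta^*$.
\end{itemize}

Run the algorithm of Section~\ref{sec:upper} with $\Lambda=10$, with $\Pi$ a polynomial in $(\beta,V)$, and with $V=W_m$ in every minimization. When $z$ is deleted in block $j$, write
\[
r=W_{2^j}(y-b_jx),\qquad v=r-V(y-\beta x).
\]
Add to $\Pi$ the Taylor polynomial of degree $k$ of $v\mapsto\|r-v\|$ at $0$. As a function of $(\beta,V)$, it has degree at most $2k$.

For $\beta\in\B_j$ and $V=W_m$ with $m\ge2^j$, we have $\|v\|\le\|r\|/4$. By Lemma~\ref{lem:taylor}(i) and the chain rule, the error in the $\beta$-gradient is at most $12\cdot2^{-k}\|x\|$. Take $k=\lceil(\kappa+2)\log_2n\rceil$. The induction in the proof of Theorem~\ref{thm:upper} then gives precision $n^{-\kappa}$. The buffer has size $O(K\ln^{2a+4}n)$, and $\Pi$ has $O(k^{pq+q^2})$ coefficients. \qed

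\subsection{Four useful lemmas}\label{sec:lemmas}

\begin{lemma}\label{lem:taylor}
Let $z=(x,y)$ and $d=d(z,b)>0$.
\begin{enumerate}
\item[(i)] If $\|\beta-b\|\le d/4$, then $\|\nabla f_z(\beta)-\nabla T_b^kf_z(\beta)\|\le6\|x\|\,(2\|\beta-b\|/d)^k$.
\item[(ii)] For all $\beta$, $\|\nabla f_z(\beta)-\nabla f_z(b)\|\le2\|x\|\,\|\beta-b\|/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r=y-bx$ and $v=(\beta-b)x$. We may assume $v\ne0$. For real $t$,
\[
\|r-tv\|^2=\|r\|^2(1-t\theta)(1-t\bar\theta),
\]
where $\theta\in\mathbb C$ and $|\theta|=\|v\|/\|r\|\le\|\beta-b\|/d$. So $\psi(t)=(r-tv)/\|r-tv\|$ extends holomorphically to $|t\theta|<1$, and it has norm at most $3$ on $|t\theta|=1/2$. By Cauchy's estimate, its $j$th coefficient has norm at most $3(2|\theta|)^j$.

Now $\nabla f_z(\beta)=-\psi(1)x^T$, and $\nabla T_b^kf_z(\beta)$ is obtained by keeping the terms $j<k$. Summing the remaining terms gives (i). Part (ii) follows from $\|u/\|u\|-u'/\|u'\|\|\le2\|u-u'\|/\|u\|$.
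\end{proof}

\begin{lemma}\label{lem:dim}
If $d(z,b)>0$, then $T_b^kf_z\in\mathcal V_k$. Moreover $\dim\mathcal V_k\le N_k+1$ and
\[
\max(pq,\,2k,\,k^2/2)\le N_k\le(pq)^{2k},\qquad N_{k+1}\le N_k^3 .
\]
For fixed $p,q$, one has $N_k\asymp k^D$. For fixed $k$, one has $N_k\asymp(pq)^k$.
\end{lemma}

\begin{proof}
We have $T_b^kf_z(\beta)=\pi(\beta x)$, where $\pi$ is a Taylor polynomial of $v\mapsto\|y-v\|$. If $q$ is odd, \eqref{hobson} shows that $\Delta^{(q+1)/2}$ annihilates this function away from $y$. It then annihilates $\pi$ and each homogeneous component of $\pi$. This proves the first claim.

For $\pi\in\mathcal P_j$, the function $\pi(\beta x)$ is linear in $\pi$ and homogeneous of degree $j$ in $x$. This gives the bound on the dimension.

Every homogeneous polynomial decomposes uniquely into terms $\|v\|^{2r}h$ with $h$ harmonic \cite[Chapter 5]{ABR}. Also, $\Delta(\|v\|^{2r}h)=2r(2r+2l+q-2)\|v\|^{2r-2}h$ for $h\in\mathcal H_l$. Hence
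\begin{equation}\label{fischer}
\mathcal P_j=\bigoplus_r\|v\|^{2r}\mathcal H_{j-2r},\qquad0\le2r\le j,\quad\text{and }2r\le q-1\text{ if }q\text{ is odd}.
\end{equation}
So $\dim\mathcal P_j$ has order $j^{q-1}$ for even $q$ and $j^{q-2}$ for odd $q$, and $N_k\asymp k^D$.

The inequalities follow from $\dim\mathcal P_1=q$, $\dim\mathcal P_j\ge j+1$ and $\dim\mathcal P_{j+1}\le q\dim\mathcal P_j$. The last of these holds because the gradient embeds $\mathcal P_{j+1}$ in $\mathcal P_j^{\,q}$. Finally, $\binom{p+k-1}{k}\ge p^k/k!$, and $\dim\mathcal P_k\ge q^k/k!$ when $q\ge k$. This gives $N_k\asymp(pq)^k$ for fixed $k$.
\end{proof}

\begin{lemma}\label{lem:convex}
(i) Assume (A1)--(A3). With probability at least $1-16K^{-4}$, for every $m\ge K^{14}$, the function $L_m$ is $m/(2K)$-strongly convex on $\B(\beta^*,K^{-9})$. On this event, $\hat\beta_m$ is unique and
\[
\|\hat\beta_m-\beta^*\|\le4K\|\nabla L_m(\beta^*)\|/m
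\]
whenever the right-hand side is less than $K^{-9}$.

(ii) Let $L$ be convex, and $\mu$-strongly convex on a ball $\B$ that contains its minimizer $\hat\beta$. Suppose that on $\B$, the difference $\tilde L-L$ is the sum of an $\eta_1$-Lipschitz function and a function bounded by $\eta_2$. Then every minimizer of $\tilde L$ on $\B$ is within $2\eta_1/\mu+2\sqrt{\eta_2/\mu}$ of $\hat\beta$. If this is less than the distance from $\hat\beta$ to the boundary of $\B$, the same holds for minimizers on any larger convex set on which $\tilde L$ is convex.
\end{lemma}

\begin{proof}
(i) Call an observation regular if it satisfies the two conditions in the indicator of (A3). For a regular $z$, the Hessian of $f_z$ at $\beta^*$ has Frobenius norm at most $K^4$. On $\B(\beta^*,K^{-9})$, the third derivative has operator norm at most $6\|x\|^3/\|y-\beta x\|^2\le24K^5$.

The averages $m^{-1}\sum_{i\le m}\nabla^2f_{Z_i}(\beta^*)\one\{Z_i\text{ regular}\}$ form a reverse martingale. By the maximal inequality, they stay within $1/(4K)$ of their mean for all $m\ge K^{14}$, with probability at least $1-16K^{-4}$. Moving within the ball changes them by at most $24K^{-4}\le1/(4K)$. The other terms of $L_m$ are convex, so strong convexity follows from (A3).

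For $t=\|\beta-\beta^*\|\le K^{-9}$, we then have $L_m(\beta)-L_m(\beta^*)\ge mt^2/(4K)-t\|\nabla L_m(\beta^*)\|$. Together with convexity, this locates the minimizer.

(ii) Let $t$ be the distance from a minimizer of $\tilde L$ to $\hat\beta$. Comparing the values of $\tilde L$ at the two points gives $\mu t^2/2\le\eta_1t+2\eta_2$, which implies the bound. The last claim follows by convexity.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $\pi$ be a nonzero polynomial of degree at most $k$ in $e$ variables, and let $|\pi|_\infty$ be the largest absolute value of its coefficients. For $G\sim\mathcal N(0,I_e)$ and $\delta\in(0,1)$,
\[
|\pi|_\infty\le(2ke)^{k/2}\big(\E\,\pi(G)^2\big)^{1/2},\qquad\Pb\Big(|\pi(G)|\le\Big(\frac{\delta}{Ck^2e}\Big)^k|\pi|_\infty\Big)\le\delta .
\]
\end{lemma}

\begin{proof}
Expand $\pi$ in the orthonormal Hermite basis. There are at most $(2e)^k$ terms, and each basis polynomial has coefficients bounded by $k^{k/2}$. The Cauchy--Schwarz inequality gives the first bound. The second follows from it and from the Carbery--Wright inequality \cite[Theorem 8]{CW}, which states that
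\[
\Pb\big(|\pi(G)|\le t\,(\E\,\pi(G)^2)^{1/2}\big)\le Ck\,t^{1/k}\qquad\text{for all }t>0.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AS} P. Afshani and C. Schwiegelshohn (2024). Optimal coresets for low-dimensional geometric median. \emph{ICML}.
\bibitem{ABR} S. Axler, P. Bourdon and W. Ramey (2001). \emph{Harmonic Function Theory}, 2nd ed. Springer.
\bibitem{CW} A. Carbery and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8.
\bibitem{CCZ} H. Cardot, P. C\'enac and P.-A. Zitt (2013). Efficient and fast estimation of the geometric median in Hilbert spaces with an averaged stochastic gradient algorithm. \emph{Bernoulli} 19.
\bibitem{CKP} A. Carmel, R. Krauthgamer and N. Petruschka (2026). Optimal stable coresets for geometric median via uniform sampling. arXiv:2606.30348.
\bibitem{DKS} Y. Dagan, G. Kur and O. Shamir (2019). Space lower bounds for linear prediction in the streaming model. \emph{COLT}.
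\bibitem{FGKS} R. Frostig, R. Ge, S. Kakade and A. Sidford (2015). Competing with the empirical risk minimizer in a single pass. \emph{COLT}.
\bibitem{GRS} A. Godichon-Baggioni, S. Robin and L. Sansonnet (2024). Online and offline robust multivariate linear regression. arXiv:2404.19496.
\bibitem{GR} L. Greengard and V. Rokhlin (1987). A fast algorithm for particle simulations. \emph{J. Comput. Phys.} 73.
\bibitem{GM} S. Guha and A. McGregor (2009). Stream order and order statistics: quantile estimation in random-order streams. \emph{SIAM J. Comput.} 38.
\bibitem{HAB} J. Huggins, R. Adams and T. Broderick (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. \emph{NeurIPS}.
\bibitem{LWW} Y. Li, R. Wang and D. Woodruff (2021). Tight bounds for the subspace sketch problem with applications. \emph{SIAM J. Comput.} 50.
\bibitem{LS} L. Luo and P. X.-K. Song (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. \emph{J. R. Stat. Soc. B} 82.
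\bibitem{MP} J. I. Munro and M. S. Paterson (1980). Selection and sorting with limited storage. \emph{Theoret. Comput. Sci.} 12.
\bibitem{OAI} OpenAI (2026). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.
\bibitem{PF} S. Pesme and N. Flammarion (2020). Online robust regression via SGD on the $\ell_1$ loss. \emph{NeurIPS}.
\bibitem{Pol} D. Pollard (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7.
\bibitem{PK} S. Portnoy and R. Koenker (1997). The Gaussian hare and the Laplacian tortoise. \emph{Statist. Sci.} 12.
\bibitem{RV} M. Rudelson and R. Vershynin (2008). The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.} 218.
\bibitem{SSV} V. Sharan, A. Sidford and G. Valiant (2019). Memory-sample tradeoffs for linear regression with small error. \emph{STOC}.
\end{thebibliography}

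\end{document}
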